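# Noisy dual averaging can fail to converge in variationally stable games: a sharp threshold for power-law schedules

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under Brownian gradient noise, dual averaging with a vanishing sensitivity is known to reach variationally stable equilibria on average. We determine when the actions themselves converge, for games with compact convex action sets and Lipschitz gradients, sensitivities proportional to $t^{-\beta}$ ($0\le\beta<1$), and volatility $\mathcal O(t^{-\alpha})$. Almost sure convergence holds for all variationally stable games and all regularizers if and only if $\alpha+\beta>1/2$. Necessity comes from one concave, non-monotone game with Euclidean projections in which play leaves a fixed neighborhood of the equilibrium at arbitrarily late times, almost surely and from every initial condition. The standard schedule $t^{-1/2}$ with persistent noise is among the failures. For this schedule, a growth condition of order $\gamma$ guarantees convergence for all regularizers if and only if $\gamma\le2$.**

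## I. Introduction

Consider players who accumulate noisy observations of their payoff gradients and turn the resulting scores into actions by Nesterov's dual averaging method [2]. Mertikopoulos and Staudigl [1] studied this process in continuous time for games with a variationally stable equilibrium. With exact gradients, they proved that the actions converge for every continuous, strongly convex regularizer. With noisy gradients, they let the players' sensitivity decrease to zero and obtained guarantees for time averages. Their bound is best for the schedule $\eta(t)\propto t^{-1/2}$. Under a growth condition of order $\gamma$, the averaged action then converges at rate $\widetilde{\mathcal O}(t^{-1/(2\gamma)})$.

It is tempting to view the averaging as an artifact of the proof. The noiseless dynamics converge globally, and a vanishing sensitivity makes the direct effect of the noise on the actions vanish too. The same reasoning applies when the noise itself decays, a case raised as an open question in [1]. We therefore ask: *can the ergodic guarantees of noisy dual averaging be upgraded to convergence of the actions actually played?*

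### A. Outline of results

Without further assumptions, they cannot. Let the sensitivities decay as $t^{-\beta}$ and the volatility as $t^{-\alpha}$. In Section III we construct, for every $\gamma>2$, a concave game with growth of order $\gamma$ in which play almost surely fails to converge whenever $\alpha+\beta\le1/2$. The game does not depend on $\alpha$, $\beta$ or the initial condition. It uses the standard regularizer on an $\ell^p$ ball, and for $\gamma=8$ this is Euclidean projection onto a disk.

In Section IV we show that both thresholds are exact. Play converges in every variationally stable game if $\alpha+\beta>1/2$, and it also converges for $\alpha+\beta=1/2$ if $\gamma\le2$.

### B. Related work

The closest results establish almost sure convergence for constant sensitivity and volatility $o(1/\sqrt{\log t})$, in convex programs [3] and strictly monotone variational inequalities [4]. They assume *reciprocity*: convergence of the actions to a point must force the Fenchel coupling to vanish. In discrete time, the convergence theorems of [5, 6] combine reciprocity with summability conditions on the steps. Recent mean-square results for vanishing sensitivity require a steep regularizer and relative strong convexity [7].

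Reciprocity is usually introduced as a technical hypothesis, and it is known to fail for some regularizers on a ball [8]. It is not assumed in [1]. We show that, for variationally stable games, dropping it moves the convergence threshold from $\alpha+\beta>0$ to $\alpha+\beta>1/2$. The latter is a square-integrability condition of Robbins–Monro type, which can ordinarily be dispensed with under Gaussian noise [9].

Regularized learning is known to cycle in zero-sum games [10], and it can fail to converge even when there is a potential [11]. In our games, by contrast, the noiseless dynamics converge from every initial condition. We know of no earlier example of this kind in which polynomially vanishing noise destroys convergence.

The idea of rectifying fluctuations into a directed force is borrowed from Brownian motors [12]. The proof for $\gamma\le2$ compares the current state with earlier actions, a device from last-iterate analysis [13].

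## II. Preliminaries

Each player $i$ in a finite set chooses an action in a compact convex set $\mathcal X_i\subset\mathbb R^{n_i}$ and has payoff $u_i$. The field $v=(\nabla_{x_i}u_i)_i$ is Lipschitz on $\mathcal X=\prod_i\mathcal X_i$, and $\|\cdot\|$ denotes the Euclidean norm. A point $x^*$ is *variationally stable* if
$$\epsilon(x):=\langle v(x),x^*-x\rangle>0\quad\text{for all }x\in\mathcal X\setminus\{x^*\}.$$
It is then the unique Nash equilibrium [1, Prop. 3]. The growth condition of [1] asks that, for some $\mu>0$ and $\gamma\ge1$,
$$\epsilon(x)\ge\mu\|x-x^*\|^\gamma\quad\text{for all }x\in\mathcal X.\tag{G}$$
By compactness, (G) for one exponent implies (G) for all larger ones.

A *regularizer* is a continuous, strongly convex function $h_i:\mathcal X_i\to\mathbb R$. Its mirror map $Q_i(y)=\arg\max_{x\in\mathcal X_i}\{\langle y,x\rangle-h_i(x)\}$ is Lipschitz. The dynamics are
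$$dY_i=v_i(X)\,dt+dZ_i,\qquad X_i=Q_i(\eta_i(t)Y_i),\tag{SDA}$$
where $dZ_i=\sigma_i(X,t)\,dW_i$ for a Wiener process $W=(W_i)_i$. Each $\sigma_i$ is measurable and uniformly Lipschitz in its first argument. We start from a deterministic point at $t=1$ and assume throughout that
$$\eta_i(t)=\bar\eta_i\,t^{-\beta},\qquad \sup_x\|\sigma_i(x,t)\|\le\sigma_*t^{-\alpha},\tag{1}$$
with $\bar\eta_i>0$, $0\le\beta<1$ and $\alpha\ge0$. We write $\lambda_i=1/\eta_i$. The letters $c,C$ denote positive constants that may change from line to line.

The Fenchel coupling $F_i(y)=h_i(x_i^*)+h_i^*(y)-\langle y,x_i^*\rangle$ satisfies $F_i(y)\ge c\|Q_i(y)-x_i^*\|^2$ [5]. *Reciprocity at $x^*$* means that, for each $i$, $Q_i(y^m)\to x_i^*$ implies $F_i(y^m)\to0$. The *energy* of the process is
$$V(t)=\sum_i\lambda_iF_i(\eta_iY_i)=\max_{x\in\mathcal X}\Big\{\langle Y(t),x-x^*\rangle+\sum_i\lambda_i(t)[h_i(x_i^*)-h_i(x_i)]\Big\},\tag{2}$$
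and the maximum is attained at $X(t)$.

**Lemma 1** ([1, Lemma 2]). *Let $M(t)=\int_1^t\langle X-x^*,dZ\rangle$. Almost surely, for all $1\le s\le t$,*
$$V(t)+\int_s^t\epsilon(X)\,du\le V(s)+\sum_i\int_s^t\dot\lambda_i[h_i(x_i^*)-h_i(X_i)]\,du+C\int_s^tu^{-2\alpha-\beta}du+M(t)-M(s).\tag{3}$$

In [1], $s$ is the initial time. The form above follows by restarting at rational times and using continuity.

## III. Failure of trajectory convergence

### A. The game

Fix an odd integer $j\ge1$ and set $\gamma_j=2+6/j$. Let $\mathcal B\subset\mathbb R^2$ be the unit ball of the $\ell^{1+1/j}$ norm, with dual norm $\|\cdot\|_*=\|\cdot\|_{j+1}$. The regularizer $\frac12\|\cdot\|_{1+1/j}^2$ is strongly convex [14], and its mirror map on $\mathcal B$ is
$$Q(y)=\min\{1,\|y\|_*\}\,\frac{(y_1^j,y_2^j)}{\|y\|_*^j},\qquad Q(0)=0.\tag{4}$$
For $j=1$, this is Euclidean projection onto the unit disk.

Players 1 and 2 choose $p,q\in\mathcal B$ with this regularizer. Player 3 chooses $z\in[-1,1]$ with regularizer $z^2/2$. Put
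$$e=(1,0),\qquad\zeta=q-e,\qquad\rho=\|\zeta\|,\qquad D=\|p-q\|.$$
Let $\chi(s)=(1-|s-2|)^+$ and $r_k=2^{-k!}$. Let $(\nu_k)$ be a sequence in $\{1,\frac12,\frac13,\dots\}$ that takes each of these values infinitely often. Define $g(e)=0$ and
$$g(q)=\rho^{3/j-1}\zeta_2^+\,(-\zeta_2,\zeta_1)-\rho^{6/j}\zeta,\qquad f(z)=\sum_{k\ge1}\chi\big(z/r_k^{j+2}\big)\,r_k^{j+3}\,(1,\nu_kr_k).\tag{5}$$
The game $\mathcal G_j$ has payoffs
$$u_1=\langle g(q)+f(z),p\rangle-17\|p-q\|^2,\qquad u_2=-17\|p-q\|^2,\qquad u_3=-z^2/2.\tag{6}$$
Player 3 faces the Ornstein–Uhlenbeck example of [1] and is unaffected by the others.

**Proposition 1.** *In $\mathcal G_j$, the payoffs and individual gradients are Lipschitz, and each payoff is strongly concave in the player's own action. The point $x^*=(e,e,0)$ satisfies*
$$\epsilon(x)\ge\tfrac12\big(D^2+\rho^{\gamma_j}+z^2\big).\tag{7}$$
*In particular, (G) holds with $\gamma=\gamma_j$.*

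*Proof:* The two terms of $g$ are positively homogeneous in $\zeta$, of degrees $1+3/j$ and $1+6/j$, and are locally Lipschitz away from $0$. Hence each term $\phi$ satisfies
$$\|\phi(q)-\phi(q')\|\le C\big(\|q-e\|+\|q-q'\|\big)^{3/j}\|q-q'\|\quad\text{on }\mathcal B.\tag{8}$$
The terms of $f$ have disjoint supports and are uniformly Lipschitz. This gives the regularity claims, and strong concavity is immediate from (6).

Since $\langle g(q),\zeta\rangle=-\rho^{\gamma_j}$, we have
$$\epsilon(x)=34D^2+\rho^{\gamma_j}+z^2-\langle g(q),p-q\rangle-\langle f(z),p-e\rangle .$$
As $\rho\le2$, we have $\|g\|^2\le65\rho^{\gamma_j}$, so $\|g\|D\le\frac12\rho^{\gamma_j}+\frac{65}2D^2$. On the support of the $k$-th term of $f$,
$$\langle f(z),p-e\rangle\le r_k^{j+3}\big(\|(1,\nu_kr_k)\|_*-1\big)\le\tfrac12r_k^{2j+4}\le\tfrac12z^2 .$$
This proves (7). ■

### B. The main result

**Theorem 1.** *Run (SDA) in $\mathcal G_j$ under (1), with $\alpha+\beta\le1/2$ and $dZ_3=\bar\sigma t^{-\alpha}dW_3$ for some $\bar\sigma>0$. There is a deterministic $\delta>0$ such that, from every initial condition,*
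$$\limsup_{t\to\infty}\|X(t)-x^*\|\ge\delta\quad\text{almost surely.}$$

The noise of players 1 and 2 is arbitrary subject to (1). It may be isotropic or absent. Merging players 2 and 3, with payoff $u_2+u_3$, gives a two-player example.

The proof is in Appendix A, and its idea is as follows. For Euclidean projection onto the disk, the coupling equals $\|y\|-y_1$ when $\|y\|\ge1$. Along $y=(m^2,m)$ with $m\to\infty$, it tends to $1/2$ although $Q(y)\to e$. The scores can therefore store energy that is not visible in the actions.

The fluctuations of $z$ shrink over time. Around the time $T$ at which their size is $r_k^{j+2}$, the term $f$ pushes $Y_1+Y_2$ far out in a direction close to $e$. This stores energy of order $T^{1-2\alpha-\beta}$. When the fluctuations shrink further, the push stops, and $g$ draws the scores back with little loss of energy. Their angle with $e$ must then widen. An excursion of fixed size costs energy of order $T^\beta$, so the stored amount suffices exactly when $\alpha+\beta\le1/2$.

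## IV. Sharpness of the threshold

The next theorem, proved in Appendix B, gives the matching positive results.

**Theorem 2.** *Let $x^*$ be variationally stable and assume (1). Then $X(t)\to x^*$ almost surely in each of the following cases:*

*(a) $\alpha+\beta>1/2$;*

*(b) $\alpha+\beta=1/2$, and (G) holds with $\gamma\le2$;*

*(c) $\alpha+\beta>0$, and reciprocity holds at $x^*$.*

Part (c) is a routine counterpart of the results of [3, 4], included for comparison. Combining (a) and (b) with Theorem 1 gives two exact statements. For the second, note that $\gamma_j\downarrow2$.

**Corollary 1.** *Fix $\alpha\ge0$ and $\beta\in[0,1)$. Play converges almost surely for all variationally stable games, regularizers and noise processes of Section II if and only if $\alpha+\beta>1/2$.*

**Corollary 2.** *Let $\alpha=0$ and $\beta=1/2$. Condition (G) with exponent $\gamma$ guarantees almost sure convergence for all such games, regularizers and noise processes if and only if $\gamma\le2$.*

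Under persistent noise, the bound of [1, Cor. 2] on the mean average gap is $\mathcal O(t^{-\min\{\beta,1-\beta\}})$. The exponent that optimizes this bound is thus the largest one for which play can fail to converge. For example, in $\mathcal G_1$ with $\beta=1/2$, the time average converges at rate $\widetilde{\mathcal O}(t^{-1/16})$ by [1, Prop. 4], while the actions almost surely do not converge.

For $\beta=0$, Corollary 1 answers the vanishing-noise question of [1] as regards trajectory convergence under power-law decay. Volatility $t^{-\alpha}$ suffices for $\alpha>1/2$. The rate $t^{-1/2}$, typical of averaging accumulated measurements, does not.

## V. Conclusions and perspectives

Under the hypotheses of [1], time averaging cannot be removed from the convergence guarantee at the schedule $t^{-1/2}$. Convergence of the actions is restored by a larger decay exponent, by quadratic growth, or by reciprocity.

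Our games are not monotone, so we do not determine whether reciprocity is needed in the monotone setting of [4]. We also leave open the range $0<\alpha+\beta<1/2$ under quadratic growth, and schedules that are not power laws with a common exponent.

## Appendix A: Nonconvergence analysis

Write $g(q)=-(A(q),B(q))-\rho^{6/j}\zeta$, where
$$A=\rho^{3/j-1}(\zeta_2^+)^2\ge0,\qquad B=\rho^{3/j-1}\zeta_2^+|\zeta_1|\ge0 .$$
Set $S=Y_1+Y_2=(R,b)$. The gradients of the quadratic terms in (6) cancel, so
$$dS=[g(q)+f(z)]\,dt+dZ_1+dZ_2.\tag{9}$$
Let $\theta=b/R$, and let $\theta_i=Y_{i,2}/Y_{i,1}$ for $i=1,2$. The boundary point of $\mathcal B$ with outer normal $(1,\theta)$ is
$$n(\theta)=(1,\theta^j)\,(1+\theta^{j+1})^{-j/(j+1)}.$$
It is a Lipschitz function of $\theta^j$ for $|\theta|\le1$. For $\theta\le0$, both $A$ and $B$ vanish at $n(\theta)$. As $\theta\downarrow0$,
$$n(\theta)-e\simeq\Big(-\tfrac j{j+1}\theta^{j+1},\ \theta^j\Big),\qquad -g(n(\theta))\simeq(A,B)(n(\theta))\simeq\Big(\theta^{j+3},\ \tfrac j{j+1}\theta^{j+4}\Big),\tag{10}$$
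where $\simeq$ means equality of each coordinate up to a factor $1+\mathcal O(\theta^2)$.

**Lemma 2.** *Whenever $\|X-x^*\|\le1/2$, the following hold.*

*(a) $A(q)\le CB(q)^{(j+3)/(j+4)}$.*

*(b) $Y_{i,1}>0$ and $|\theta_i^j-\theta^j|\le CD$ for $i=1,2$, and $|\theta|^j\le2\|X-x^*\|$. If $b<0$, then $B(q)\le\rho^{3/j}D$.*

*(c) If $R\ge\lambda_1+\lambda_2$, replacing $q$ by $n(\theta)$ changes each of $A,B,g$ by at most $C(\min\{\rho,|\theta|^j\}+D)^{3/j}D$.*

*Proof:* (a) On $\mathcal B$ we have $|q_2|^{1+1/j}\le1-|q_1|^{1+1/j}\le2|\zeta_1|$, so $|\zeta_1|\ge c\rho^{1+1/j}$. Thus $B\ge cA\rho^{1/j}$. The claim follows from $A\le\rho^{(j+3)/j}$.

(b) The map (4) preserves the sign of each coordinate, and $p_1,q_1\ge1/2$. Hence $Y_{i,1}>0$, and $\theta$ lies between $\theta_1$ and $\theta_2$. The bounds on the slopes follow from $\theta_1^j=p_2/p_1$ and $\theta_2^j=q_2/q_1$. If $b<0$, then $p_2<0$ or $q_2<0$, so $\zeta_2^+\le D$.

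(c) Some $i\in\{1,2\}$ has $Y_{i,1}\ge\lambda_i$, and by (4) this player plays $n(\theta_i)$. By (b), $\|q-n(\theta)\|\le CD$. Now apply (8), using either point as the base point. ■

Next, fix $t_0\ge1$ and a deterministic value of $Y(t_0)$. Let $\tilde z=\eta_3\tilde Y$, where
$$d\tilde Y=-\eta_3\tilde Y\,dt+\bar\sigma t^{-\alpha}dW_3,\qquad\tilde Y(t_0)=Y_3(t_0).$$
Then $z=\tilde z$ for as long as $|z|<1$. Put $\omega=\alpha+\beta/2$ and $\varsigma=\bar\sigma\sqrt{\bar\eta_3/2}$.

**Lemma 3.** *Suppose $\omega>0$, and let $\xi$ be standard normal. Then $\mathbb E|\tilde z(t)|^m=\mathcal O(t^{-m\omega})$ for every $m\ge1$. As $T\to\infty$,*
$$\frac1T\int_{t_0}^{\tau T}\chi\Big(\frac{\tilde z(t)}{\varsigma T^{-\omega}}\Big)dt\ \longrightarrow\ I(\tau):=\int_0^\tau\mathbb E\chi(s^{-\omega}\xi)\,ds$$
*in probability, uniformly for bounded $\tau\ge t_0/T$. Moreover, $I_\infty:=I(\infty)\in(0,\infty)$, and $I_\infty-I(\tau)$ decays faster than any power of $\tau$.*

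*Proof:* Let $H(t)=\int_{t_0}^t\eta_3$. The process $\tilde Y$ is Gaussian, with mean $Y_3(t_0)e^{-H(t)}$ and variance
$$\bar\sigma^2\int_{t_0}^ts^{-2\alpha}e^{-2(H(t)-H(s))}ds\sim\frac{\bar\sigma^2t^{-2\alpha}}{2\eta_3(t)} .$$
For $s<t$, its covariance is $e^{-(H(t)-H(s))}\operatorname{Var}\tilde Y(s)$. The moment bound follows. Also, for fixed $0<s<s'$, the pair $(\tilde z(sT),\tilde z(s'T))/(\varsigma T^{-\omega})$ converges in law to independent centered normals with standard deviations $s^{-\omega}$ and $s'^{-\omega}$.

By bounded convergence, the first two moments of the time integral converge to $I(\tau)$ and $I(\tau)^2$. Uniformity follows from monotonicity in $\tau$ and continuity of $I$. Finally, $0<\mathbb E\chi(s^{-\omega}\xi)\le\mathbb P(\xi\ge s^\omega)$. ■

*Proof of Theorem 1:* By the Markov property, it suffices to find $\delta\in(0,1/2]$ such that, for every $t_0$ and every deterministic $Y(t_0)$, the event
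$$\mathcal E=\{\|X(t)-x^*\|\le\delta\text{ for all }t\ge t_0\}$$
has probability zero. On $\mathcal E$ we have $z=\tilde z$. If $\omega=0$, then $\tilde z$ is an Ornstein–Uhlenbeck process, which is almost surely unbounded. So assume $\omega>0$.

We will first choose a small $\nu\in\{1,\frac12,\dots\}$ and then a small $\delta$. With these fixed, let $k\to\infty$ along the indices with $\nu_k=\nu$. Write $r=r_k$, define $T$ by $\varsigma T^{-\omega}=r^{j+2}$, and set
$$U=r^{2j+4}T=\varsigma^2T^{1-2\alpha-\beta}.$$
Note that $r$ is a constant times a negative power of $T$. The hypothesis $\alpha+\beta\le1/2$ gives
$$1\le T^\beta\le T^{1/2-\alpha}\le CU.\tag{11}$$

Define $\tau_0$ by $I(\tau_0)=I_\infty/2$. Set $\tau_1=\nu^{-1}$, $\tau_2=\nu^{-j-4}$ and $T_l=\tau_lT$ for $l=0,1,2$. We take $\nu\le1/2$ small enough that $I(\tau_1)\ge0.9\,I_\infty$.

The constants $c,C$ do not depend on $\nu,\delta,k,t_0$ or $Y(t_0)$, while $C_\nu$ may depend on $\nu$. Asymptotic notation refers to $k\to\infty$ with everything else fixed, and $o_P$ means little-o in probability. Pathwise statements are made on $\mathcal E$, outside an event whose probability tends to zero. A contradiction will therefore prove $\mathbb P(\mathcal E)=0$.

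**Step 1: Negligible terms.** Taking expectations in (3) and using (11),
$$\mathbb E\int_{t_0}^{T_2}\epsilon\,dt=\mathcal O(U\log T).\tag{12}$$
Let $a=(j+6)/(2j+6)$. By (7), both $\rho^{1+6/j}$ and $(\rho+D)^{3/j}D$ are at most $C\epsilon^a$. Since $(2j+4)a>j+4$, Jensen's inequality and (12) give
$$\mathbb E\int_{t_0}^{T_2}\big[\rho^{1+6/j}+(\rho+D)^{3/j}D\big]dt=\mathcal O\big(T(r^{2j+4}\log T)^a\big)=o(r^{j+4}T).\tag{13}$$

By Doob's inequality and (11), $\sup_{t_0\le t\le T_2}\|Z(t)-Z(t_0)\|$ has $L^2$ norm $\mathcal O(U\sqrt{\log T})=o(r^{j+4}T)$. Also, (G) and (12) give $\mathbb E\int_{t_0}^{T_2}\|X-x^*\|^2dt=o(T)$. Hence, for any progressive integrand with $\|\phi\|\le C\|X-x^*\|$,
$$\sup_{T_0\le t\le T_2}\Big|\int_{T_0}^t\langle\phi,dZ\rangle\Big|=o_P(T^{1/2-\alpha})=o_P(U).\tag{14}$$

Let $\hat f$ be $f$ without its $k$-th term. Since $r_{k+1}=r^{k+1}$ and $r_{k-1}=r^{1/k}$,
$$\|\hat f(z)\|\le2r^k+\mathbf 1\{z\ge r^{(j+2)/k}\}.$$
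Fix $m\ge2/\omega$. Markov's inequality and Lemma 3 give $\mathbb E\|\hat f(\tilde z(t))\|=\mathcal O(r^k+r^{-m(j+2)/k}t^{-2})$. As $U\ge c$ and $r^{j+4}T=r^{-j}U$, we obtain
$$\int_{t_0}^{T_2}\|\hat f(\tilde z)\|\,dt=o_P(r^{j+4}T),\qquad\int_{T_1}^{T_2}\|\hat f(\tilde z)\|\,dt=o_P(U).\tag{15}$$

**Step 2: The scores store energy.** For $t_0/T\le\tau\le\tau_2$, define
$$\hat R(\tau)=\frac{R(\tau T)}{r^{j+3}T},\quad\hat b(\tau)=\frac{b(\tau T)}{r^{j+4}T},\quad\hat A(\tau)=\frac{\int_{t_0}^{\tau T}A(q)\,dt}{r^{j+3}T},\quad\hat B(\tau)=\frac{\int_{t_0}^{\tau T}B(q)\,dt}{r^{j+4}T}.$$
By (9), Step 1 and Lemma 3, uniformly in $\tau$,
$$\hat R=I-\hat A+o_P(1),\qquad\hat b=\nu I-\hat B+o_P(1).\tag{16}$$
Since $\hat R$ and $\hat A$ are nonnegative,
$$\hat R\le2I_\infty\quad\text{and}\quad\hat A\le2I_\infty\quad\text{for }\tau\le\tau_2.\tag{17}$$

By Lemma 2(b) and (13), the times at which $b<0$ contribute only $o_P(1)$ to $\hat B$. If $\hat b(\tau)<0$, apply (16) between $\tau$ and the last earlier zero of $\hat b$, or the initial time if there is none. This shows that $\hat b\ge-o_P(1)$ uniformly, so $\hat B(\tau_1)\le\nu I_\infty+o_P(1)$. Lemma 2(a) and Hölder's inequality then give
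$$\hat A(\tau_1)\le C\hat B(\tau_1)^{\frac{j+3}{j+4}}\,\tau_1^{\frac1{j+4}}\le C\nu^{\frac{j+2}{j+4}}+o_P(1).$$
For small $\nu$, we conclude that on $[\tau_0,\tau_1]$
$$\hat R\ge I_\infty/3,\qquad|\hat b|\le2\nu I_\infty,\qquad|\theta|\le6\nu r.\tag{18}$$

On this interval $R\ge cr^{-j-1}U\ge\lambda_1+\lambda_2$ for large $k$, so Lemma 2(c) applies. Together with (10), (13) and (18), it gives $\hat B(\tau_1)-\hat B(\tau_0)\le C\nu^{j+4}\tau_1+o_P(1)$. By (16) and $\hat b(\tau_0)\ge-o_P(1)$,
$$\hat b(\tau_1)\ge0.4\,\nu I_\infty-C\nu^{j+3}-o_P(1)\ge\nu I_\infty/3$$
for small $\nu$. Therefore
$$\theta(T_1)\ge\nu r/6,\qquad R(T_1)\,\theta(T_1)^{j+1}\ge c\nu^{j+1}U.\tag{19}$$

**Step 3: Players 1 and 2 stay close.** By (7) and (12), $\int_{T_0}^{T_1}D^2dt=o_P(r^{2j}T)$. Hence there is $s\in[T_0,T_1]$ with $D(s)\le r^j$. At that time $|\theta_i|\le Cr$, by (18) and Lemma 2(b).

The contribution of player $i\in\{1,2\}$ to $V(s)$ is at most
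$$\|Y_i\|_*-Y_{i,1}+\lambda_i/2\le R\,\theta_i^{j+1}+\lambda_i/2 .$$
That of player 3 is $\lambda_3z^2/2$. Thus $V(s)\le C_\nu U$ by (11) and (17). Applying (3) on $[s,T_2]$, with (7), (11) and (14), yields
$$\int_{T_1}^{T_2}D^2\,dt\le C_\nu U.\tag{20}$$

**Step 4: The energy is not lost near equilibrium.** On the half-plane $R>0$, define the convex $C^2$ function
$$G(S)=\|S\|_*-R+(b^+)^{j+2}/R^{j+1}.$$
Its gradient is
$$\nabla G=n(\theta)-e+\big(-(j+1)(\theta^+)^{j+2},\ (j+2)(\theta^+)^{j+1}\big).$$
For $|\theta|\le1$, we have $cR\theta^{j+1}\le G\le CR\theta^{j+1}$ and $\|\nabla G\|\le C|\theta|^j$. By (10), for small $\theta>0$,
$$\langle\nabla G,g(n(\theta))\rangle=-\|n(\theta)-e\|^{\gamma_j}+\Big(j+1-\frac{j(j+2)}{j+1}\Big)\theta^{2j+5}+\mathcal O(\theta^{2j+7})\ge c\theta^{2j+5}.\tag{21}$$
Indeed, the coefficient in parentheses is $1/(j+1)$, and the first term is $\mathcal O(\theta^{2j+6})$.

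By (19), $G(S(T_1))\ge2c_0\nu^{j+1}U$ for a constant $c_0>0$. Let $T_*$ be the first time after $T_1$ at which $G\le c_0\nu^{j+1}U$, capped at $T_2$. On $[T_1,T_*]$, the slope $\theta$ cannot vanish, so $0<\theta\le(2\delta)^{1/j}$. Consequently
$$R\ge cG/\theta^{j+1}\ge c\nu^{j+1}\delta^{-(j+1)/j}U.$$
By (11), this exceeds $\lambda_1+\lambda_2$ if $\delta$ is small enough in terms of $\nu$. Lemma 2(c) therefore applies on $[T_1,T_*]$. Combined with (10), (13) and (17), it gives
$$\int_{T_1}^{T_*}\theta^{j+3}dt\le Cr^{j+3}T.\tag{22}$$

Combined with (21), it also gives
$$\langle\nabla G,g(q)\rangle\ge c\theta^{2j+5}-C\theta^{j+3}D-C\theta^jD^{1+3/j}\ge-C(\theta+D^{3/j})D^2\ge-C\delta^{1/j}D^2.\tag{23}$$
The middle inequality uses $\theta^jD^{1+3/j}\le\theta^{j+3}D+D^{2+3/j}$, followed by Young's inequality.

It remains to bound the effect of $f$. For $0<\theta\le1$, we have $\partial_RG\ge-C\theta^{j+1}$ and $\partial_bG\ge0$. The $k$-th term of $f$ therefore lowers $G$ on $[T_1,T_*]$ by at most
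$$Cr^{j+3}\int_{T_1}^{T_*}\theta^{j+1}\chi(z/r^{j+2})\,dt\le C\,[I_\infty-I(\tau_1)]^{\frac2{j+3}}\,U+o_P(U).$$
Here we used Hölder's inequality, $\chi\le1$, (22) and Lemma 3. The other terms of $f$ contribute $o_P(U)$ by (15).

Now apply Itô's formula to $G(S)$. The second-order term is nonnegative by convexity. The martingale term is $o_P(U)$ by (14), applied to $\nabla G\,\mathbf 1\{\|X-x^*\|\le\delta\}$. With (20) and (23), we get
$$\frac{G(S(T_*))}U\ge2c_0\nu^{j+1}-C\,[I_\infty-I(1/\nu)]^{\frac2{j+3}}-C_\nu\delta^{1/j}-o_P(1).$$
By Lemma 3, the first subtracted term is below $c_0\nu^{j+1}/4$ for small $\nu$. The second is below the same quantity for small $\delta$. Hence $G(S(T_*))>c_0\nu^{j+1}U$, which means that $T_*=T_2$.

**Step 5: Contradiction.** On $[T_1,T_2]$, Step 4 and (17) give $\theta^{j+1}\ge cG/R\ge c(\nu r)^{j+1}$. Therefore
$$\int_{T_1}^{T_2}\theta^{j+3}dt\ge c\nu^{j+3}(\tau_2-\tau_1)\,r^{j+3}T\ge c\nu^{-1}r^{j+3}T .$$
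For small $\nu$, this contradicts (22).

None of the conditions on $\nu$ involved $\delta$, and none of the conditions on $\nu$ or $\delta$ involved $t_0$ or $Y(t_0)$. The proof is complete. ■

## Appendix B: Convergence analysis

We return to a general game with a variationally stable point $x^*$, and assume $\alpha+\beta>0$.

**Lemma 4.** *Let $L$ be $M$ or a coordinate of $Z$. For $w\in[0,1)$ and $\kappa>0$, almost surely,*
$$\sup_{t-t^w\le s\le t}|L(t)-L(s)|=\mathcal O(t^{w/2-\alpha+\kappa}).$$
*Moreover, almost surely, $L(t)=\mathcal O(t^{1/2-\alpha+\kappa})$ if $\alpha\le1/2$, and $L(t)$ converges if $\alpha>1/2$.*

*Proof:* We have $d[L]\le Ct^{-2\alpha}dt$. For large integers $m$, the quadratic variation over $[m-2m^w,m+1]$ is $\mathcal O(m^{w-2\alpha})$. If $\alpha\le1/2$, that over $[1,m+1]$ is $\mathcal O(m^{1-2\alpha}\log m)$. The first two claims follow from the exponential martingale inequality and the Borel–Cantelli lemma. If $\alpha>1/2$, then $L$ is bounded in $L^2$. ■

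**Lemma 5.** *For every $\delta>0$ there is $c_\delta>0$ such that, almost surely, for all large $t$,*
$$\|X(t)-x^*\|\ge\delta\quad\Longrightarrow\quad\int_{t-t^\beta}^t\epsilon(X(s))\,ds\ge c_\delta t^\beta .$$

*Proof:* Eventually $\|Y(t)\|\le Ct$. For $s\in[t-t^\beta,t]$, Lemma 4 and the Lipschitz continuity of $Q_i$ give
$$\|X_i(s)-X_i(t)\|\le C\eta_i(s)\|Y_i(s)-Y_i(t)\|+C|\eta_i(s)-\eta_i(t)|\,\|Y_i(t)\|\le C(t-s)t^{-\beta}+o(1).$$
So $\|X(s)-x^*\|\ge\delta/2$ on a fixed fraction of this interval. There, $\epsilon$ is bounded away from zero by compactness. ■

*Proof of Theorem 2:* (a) If $\beta=0$, then $\alpha>1/2$, and (3) gives $\int_1^\infty\epsilon\,dt<\infty$ almost surely. Lemma 5 then implies convergence.

If $\beta>0$, the Itô correction and the martingale in (3), taken from $s=1$, are $o(t^\beta)$. For every $\kappa>0$, compactness gives $h_i(x_i^*)-h_i(x_i)\le\kappa+C_\kappa\epsilon(x)$. Since $\dot\lambda_i\to0$, (3) yields
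$$\tfrac12\int_1^t\epsilon\,ds\le C\kappa t^\beta+o(t^\beta).$$
As $\kappa$ is arbitrary, this integral is $o(t^\beta)$, and Lemma 5 applies again.

For (b) and (c), fix $w$ with $\beta<w<\min\{1,2(\alpha+\beta)\}$. By Lemma 4, the increments of $Z$ and $M$ on $[t-t^w,t]$ are $o(t^\beta)$. The same holds for the increments of $\lambda_i$ and for the Itô correction. Hence, uniformly for $s$ in this window,
$$V(t)+\int_s^t\epsilon\,du\le V(s)+o(t^\beta).\tag{24}$$

(b) We may take $\gamma=2$. Lipschitz continuity, Young's inequality and (G) give, for all $x,x'\in\mathcal X$,
$$\langle v(x'),x^*-x\rangle\le\epsilon(x)+C\|x'-x\|\,\|x-x^*\|\le C\epsilon(x)+\tfrac12\epsilon(x').$$
Write $E(s)=\int_s^t\epsilon\,du$. Testing the maximum in (2) at $x=X(s)$ and using (24), we obtain
$$E(s)\le\langle Y(t)-Y(s),x^*-X(s)\rangle+o(t^\beta)\le C(t-s)\,\epsilon(X(s))+\tfrac12E(s)+o(t^\beta).$$

Suppose that $\|X(t)-x^*\|\ge\delta$ at a large time $t$. By Lemma 5, $E(s)\ge c_\delta t^\beta$ on $[t-t^w,t-t^\beta]$. The error term can thus be absorbed, and $E(s)\le-C'(t-s)E'(s)$ on that interval, for a constant $C'$. Integration gives
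$$E(t-t^w)\ge c_\delta\,t^{\beta+(w-\beta)/C'}.$$
On the other hand, (3) and Lemma 4 give $\int_1^t\epsilon\,du=\mathcal O(t^{\beta+\kappa})$ for every $\kappa>0$. So such times $t$ are bounded.

(c) Put $\bar V(t)=t^{-\beta}V(t)$ and fix $\kappa>0$. By reciprocity, $\epsilon(X(s))$ is bounded away from zero when $\bar V(s)>\kappa$. Apply (24), distinguishing whether or not $\bar V\le\kappa$ somewhere in the window. Since $w>\beta$, for all large $t$,
$$\bar V(t)\le\max\{2\kappa,\ \bar V(t-t^w)-1\}.$$
Iterating gives $\limsup_t\bar V(t)\le2\kappa$. Thus $\bar V(t)\to0$, and so $X(t)\to x^*$. ■
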